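# Limits of Branch-and-Cut for the disjunctively constrained knapsack problem on conflict graphs with few 4-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the size of Branch-and-Cut proofs for the knapsack problem with a conflict graph on $n$ items. A proof may branch on any split disjunction. It may add any Chvátal–Gomory or split cut, any valid inequality of the knapsack polytope, and any valid inequality of small support. Let $\Lambda\ge\ln n$ be large, and call a quantity small if it is at most a fixed negative power of $\Lambda$. Consider a fractional knapsack solution that has small coordinates, uses only relatively small items, puts mass at most $\Lambda$ on each neighborhood, and puts small mass on the 4-cycles through each item. We prove that certifying a bound of $1-5/\Lambda$ times its value takes at least $2^\Lambda$ steps.

Two consequences hold for graphs whose degree and inverse density exceed a fixed power of $\Lambda$. First, a shorter proof that the stability number is within a factor $\Lambda/10$ of Turán's bound forces dense clusters in the graph. Second, every sufficiently strong spectral expander is a hard conflict graph for suitable 0–1 profits. With two capacity constraints, so is its bipartite double cover, up to the optimal ratio 2.

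**Keywords** Knapsack problem · Conflict graph · Branch-and-cut · Cutting-plane proof · Lower bound · Expander

## 1 Introduction

An instance of the *Disjunctively Constrained Knapsack Problem* (DCKP) consists of items with profits and weights, a capacity, and a graph $G$ on the items. One seeks a most profitable stable set of $G$ that respects the capacity. The problem goes back to Yamada et al. (2002).

Ben Salem et al. (2018) studied the associated polytope. They combined covers, cliques and odd cycles into new Chvátal–Gomory cuts, among them the hypercycle inequalities, and developed a Branch-and-Cut algorithm. Large gaps remained on their larger instances, and they suggested better separation as one remedy. They also observed that the structure of $G$ decides which cuts are useful. This raises a general question: *what must a conflict graph contain for any choice of cuts and branchings to succeed?*

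Lower bounds for restricted methods have a long history. Chvátal (1977) treated recursive enumeration of stable sets, and Chvátal et al. (1989) bounded the rank of cutting-plane proofs. For resolution on random graphs, see Atserias et al. (2021) and Pang (2021).

Exponential bounds for unrestricted cutting-plane proofs concern particular constructions (Pudlák 1997; Dash 2005; Garg et al. 2018) or random formulas of logarithmic width (Fleming et al. 2017; Hrubeš and Pudlák 2017). General disjunctions were studied by Beame et al. (2018), Fleming et al. (2021), Dey et al. (2023) and Gläser and Pfetsch (2024).

The closest results are those of de Rezende et al. (2026a, b). The first paper gives an exponential cutting-plane bound for the clique problem on very dense random graphs, in a *binary* encoding of the vertices. The second covers the encoding with one variable per vertex, but only for tree-like proofs with lines of bounded size.

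We work in the usual formulation, cuts may be reused, and coefficients are unrestricted. Our main result, Theorem 1, applies to every instance that has a suitably spread fractional solution. Let $\Lambda\ge\ln n$ be large, and suppose that the average degree $d$ and the ratio $n/d$ are at least $\Lambda^{314}$. We deduce the following.

- If fewer than $2^\Lambda$ steps prove $\alpha(G)\le\Lambda n/(10d)$, then a quarter of the vertices each share $d/\Lambda^{314}$ neighbors with $d/\Lambda^{314}$ other vertices (Theorem 2). So dense local structure, of which cliques are the extreme case, is necessary for a short proof near Turán's bound.
- Suppose that $G$ is regular, its nontrivial eigenvalues are at most $d/\Lambda^{314}$ in absolute value, and $\Lambda\ge\ln^3 n$. Then for some 0–1 profits, certifying the optimum within a factor $\Lambda/(100\ln^2n)$ takes $2^\Lambda$ steps. With two capacity constraints, the same holds on the bipartite double cover of $G$ for a ratio $2-o(1)$ (Theorem 3).

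To our knowledge, no earlier superpolynomial bound for these proofs in the edge formulation holds for all graphs of such a class.

The proof belongs to the bottleneck-counting tradition of Haken (1985). From Garg et al. (2018) and Sokolov (2024) we take the idea of discarding a few inputs at each line of a proof. From Göös et al. (2020) we take the division of an inequality among many players. Lemma 1 is an encoding argument in the style of Razborov's (1995) proof of the switching lemma. The new ingredient is a notion of kernel that is valid against all choices of the other players at once.

Section 2 defines the proofs and removes their branchings. Section 3 contains the combinatorial core, and Section 4 proves the main theorem. Section 5 derives the consequences, and Section 6 lists the limitations.

## 2 Formulation and Branch-and-Cut trees

Let $G=(V,E)$ with $|V|=n$. We allow $m$ capacity constraints, the classical case being $m=1$. Profits $p$ and weights $w^q$ are nonnegative, and the capacities $c_q$ are positive. The problem is

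$$\max\{px:\ w^qx\le c_q\ (q=1,\dots,m),\quad x_u+x_v\le1\ (uv\in E),\quad x\in\{0,1\}^V\}.$$

Its value is denoted by OPT. We write $N(v)$ for the neighborhood of $v$, and $a(S)=\sum_{v\in S}a_v$. An inequality is *implied* by others if it holds at every 0–1 point that satisfies them.

### 2.1 Branch-and-Cut trees

Let $k\ge2$. A *$k$-local tree* is a rooted tree in which each node has at most two children and each node other than the root carries a linear inequality. Two siblings carry $ax\le\beta$ and $ax\ge\beta+1$, where $a$ and $\beta$ are integral. An only child carries one of the following:

1. a *knapsack cut*, valid for all 0–1 points that satisfy the capacity constraints;
2. a *local cut*, valid for all feasible solutions and having at most $k$ nonzero coefficients;
3. an inequality implied by at most two inequalities above it in the tree.

The tree *certifies* the bound $U$ if every leaf carries $px\le U$. Its *size* is its number of nodes. Rule 3 is the semantic rule studied by Filmus et al. (2016).

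This model captures the usual algorithms with polynomial overhead. By the theorems of Farkas and Carathéodory, a consequence of the current linear relaxation takes $O(n)$ applications of rule 3. A Chvátal–Gomory cut is implied by one such consequence, and a split cut by two. A clique inequality takes $O(n^2)$ steps. Extended and lifted cover inequalities are knapsack cuts. The odd-cycle, hypercycle, clique-cover and clique-cover partition inequalities of Ben Salem et al. (2018) are Chvátal–Gomory cuts obtained from the preceding ones.

### 2.2 Removing the branchings

A *refutation* of a set $\Sigma$ of inequalities is a sequence of *derived lines*. Each is implied by at most two inequalities that are earlier lines or members of $\Sigma$. The last line has no 0–1 solution.

The next statement adds a scaling step to the argument that Fleming et al. (2021) gave for small coefficients.

**Proposition 1** *Let $n$ be large. Suppose that in a tree of size $T$, every only child carries a member of $\Sigma$ or follows rule 3, and every leaf carries an inequality without 0–1 solutions. Then $\Sigma$ has a refutation with at most $T^\kappa$ derived lines, where $\kappa=1+4\log_2n$.*

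*Proof* We use induction on subtrees, adding to $\Sigma$ the inequalities on the path to the root of the subtree. Leaves and nodes with one child are immediate.

At a branching, let the two subtrees have sizes $T_1\le T_2$, and write the inequality of the smaller one as $ax\le\beta$. Every linear inequality has the same 0–1 solutions as one with integral data of absolute value $2^{O(n\log n)}$ (Muroga et al. 1961). So we may assume that $|a_v|,|\beta|\le2^J$, where $J=n^2$. By induction, $\Sigma\cup\{ax\le\beta\}$ has a refutation $\Pi$ with at most $T_1^\kappa$ derived lines. We now derive $ax\ge\beta+1$ from $\Sigma$.

Let $a^j=\lceil a/2^j\rceil$, rounded coordinatewise, and $\beta_j=\lfloor\beta/2^j\rfloor$. Suppose that $a^jx\ge u$ has been derived for an integer $u\le\beta_j$. Replace each inequality $\ell(x)\ge0$ used in $\Pi$ by

$$\ell(x)+M(a^jx-u)\ge0,$$

where $M$ is sufficiently large. A 0–1 point violates the new inequality exactly when $a^jx<u$, or when $a^jx=u$ and it violates the old one. Hence all inferences remain valid, using $a^jx\ge u$ where no premise was needed.

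The new form of a member of $\Sigma$ is implied by that member and $a^jx\ge u$. The new form of $ax\le\beta$ is implied by $a^jx\ge u$ alone, because $a^jx=u$ gives $ax\le2^ju\le\beta$. The last line becomes equivalent to $a^jx\ge u+1$. Thus $3T_1^\kappa$ lines raise $u$ by one.

Starting from the trivial inequality $a^Jx\ge-n$, at most $n+2$ such steps give $a^Jx\ge\beta_J+1$. Since $a^j\ge2a^{j+1}-\mathbf 1$ and $\beta_j\le2\beta_{j+1}+1$, the inequality $a^{j+1}x\ge\beta_{j+1}+1$ implies $a^jx\ge\beta_j+1-n$. Another $n$ steps then give $a^jx\ge\beta_j+1$.

We reach $j=0$ after at most $n^4T_1^\kappa$ lines, and append the refutation obtained from the larger subtree. The total is at most $2^{\kappa-1}T_1^\kappa+T_2^\kappa\le(T_1+T_2)^\kappa$. □

## 3 Selectors in graphs without 4-cycles

From now on, $\Lambda$ is an integer with $\Lambda\ge\max\{\Lambda_0,\ln n\}$. Here $\Lambda_0$ is an absolute constant, large enough for the numerical inequalities below. In particular, $\log_2(n+1)\le2\Lambda$. Set

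$$s=\Lambda^3,\quad r=t=\Lambda^5,\quad b=\Lambda^9,\quad g=\Lambda^{11},\quad L=\Lambda^{36},\quad h=Lt,\quad\theta=\Lambda^{-100},\quad\varepsilon=2^{-g}.$$

In this section, $G'$ is a graph on at most $n$ vertices, partitioned into *parts* $V_1,\dots,V_r$. We assume the following.

**(H1)** $G'$ has no 4-cycle, so two distinct vertices have at most one common neighbor.

**(H2)** Each vertex has at most $2\Lambda^{96}$ neighbors in each part.

We write $A\perp B$ when no edge joins $A$ to $B$. Let $\mu$ be the law of the random subset of a part that contains each vertex independently with probability $\theta$.

### 3.1 Kernels

Fix a part $V_i$ and a set $K\subseteq V_i$. A family $\mathcal F$ of subsets of $V_i$ is *$K$-thick* if

$$\mu\{S\in\mathcal F: S\cap H=\emptyset\}>\varepsilon\qquad\text{for every }H\subseteq V_i\setminus K\text{ with }|H|\le h.$$

An *obstacle* is a set of at most $b$ vertices outside $V_i$.

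Let $X$ be a family of subsets of $V_i$ with a linear order $\preceq$. Define $X_K^0=\{S\in X:K\subseteq S\}$ and, for $e\ge0$,

$$X^e_K(S,B)=\{R\in X_K^e:\ R\preceq S,\ R\perp B\},$$

$$X_K^{e+1}=\{S\in X^e_K:\ X_K^e(S,B)\text{ is $K$-thick for every obstacle }B\perp S\}.$$

We call $K$ a *kernel of $S$ in $X$* if $S\in X_K^r$. Informally, $S$ can then be exchanged $r$ times for an earlier set, with much freedom outside $K$, whatever obstacle it has to respect.

**Lemma 1** *For $1\le j\le t$, the members of $X$ with no kernel of size less than $j$ have measure at most $2\cdot8^{-j}$.*

*Proof* Fix $K$ with $|K|<j$, and fix $e<r$. Call an obstacle $B$ *critical* if $X_K^e(S,B)$ fails to be $K$-thick for some $S\in X$. Let $Z_B$ be the last such $S$, and let $H_B$ be a set witnessing this failure. List the critical obstacles in decreasing order of $Z_B$, breaking ties by a fixed rule.

Call the members of $X_K^e(Z_B,B)$ that avoid $H_B$ *exceptional*. Over all choices of $K$, $e$ and $B$, the exceptional sets have measure at most $r(n+1)^{t+b}\varepsilon\le8^{-j}$.

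Let $S\in X$ be nonexceptional and have no kernel of size less than $j$. We choose distinct vertices $u_1,\dots,u_j\in S$ in $j$ rounds. Let $K$ be the set of vertices chosen so far. Since $K$ is not a kernel, there is $e<r$ with $S\in X_K^e\setminus X_K^{e+1}$. Hence some critical obstacle satisfies $B\perp S$ and $S\preceq Z_B$.

Take the first obstacle $B$ in the list with $B\perp S$. By the order of the list, it also satisfies $S\preceq Z_B$. As $S$ is not exceptional, it meets $H_B$. Choose the next vertex in $S\cap H_B$.

We show that $S$ can be recovered from $S^-=S\setminus\{u_1,\dots,u_j\}$ and a short message. For each index $f\le j$, the decoder stores at most two known neighbors of $u_f$. Once it has two, it knows $u_f$ by (H1), and hence all of $N(u_f)$.

In each round the decoder knows $K$ and is told $e$. It scans the corresponding list, skipping each obstacle that contains a neighbor of $S^-$ or a known neighbor of some $u_f$. At any other obstacle $B$, it reads one symbol.

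- If $B\perp S$, the symbol is "stop". The decoder is then told the position of the next vertex in $H_B$, and the round ends.
- Otherwise, the symbol gives an index $f$ and the position in $B$ of a neighbor of $u_f$, which the decoder stores.

In the second case the neighbor is new, and fewer than two neighbors of $u_f$ were stored, since $B$ was not skipped. So this case occurs at most $2j$ times over all rounds. There are therefore at most $(rh)^j(tb+1)^{3j}$ messages.

Finally, $\mu(S)\le(2\theta)^j\mu(S^-)$. Summing over $S^-$ and the messages, the sets $S$ under consideration have measure at most

$$\bigl(2\theta rh(tb+1)^3\bigr)^j\le(16\Lambda^{-12})^j\le8^{-j}.\qquad\square$$

**Lemma 2** *Let $\mathcal F$ be a $P$-thick family of subsets of $V_i$. Let $A_1,\dots,A_g$ be pairwise disjoint sets outside $V_i$, each with at most $2s$ vertices. Then $(S\setminus P)\perp A_l$ for some $S\in\mathcal F$ and some $l$.*

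*Proof* Suppose not. Let $W=\bigcup_lA_l$, and let $H$ consist of the vertices of $V_i\setminus P$ with at least two neighbors in $W$. By (H1), $|H|\le(2sg)^2\le h$.

If $S\in\mathcal F$ avoids $H$, each vertex of $S\setminus P$ is adjacent to at most one $A_l$. So $S$ contains at least $g$ vertices with a neighbor in $W$. By (H2), the part $V_i$ has at most $4sg\Lambda^{96}=4g/(\Lambda\theta)$ such vertices. These sets $S$ thus have measure at most $(12/\Lambda)^g\le\varepsilon$, contradicting thickness. □

### 3.2 Compression of selectors

For each $i$, let $\Omega_i$ be a family of subsets of $V_i$, and attach a vector $x_i(S)$ to each $S\in\Omega_i$. A tuple $\mathbf S=(S_1,\dots,S_r)$ in $\Omega=\prod_i\Omega_i$ gives the point $x(\mathbf S)=\sum_ix_i(S_i)$.

A *selector of width $u$* assigns to each $S\in\Omega_i$ a subset $A_i(S)\subseteq S$ with at most $u$ vertices. A tuple *passes* the selector if

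$$A_i(S_i)\perp S_j\qquad\text{for all }i\ne j.$$

The selector *guards* an inequality on $\Omega$ if $x(\mathbf S)$ satisfies the inequality for every passing tuple $\mathbf S\in\Omega$.

The union of two selectors guards both of their inequalities, but the widths add up. The next result restores the width at an exponentially small cost.

**Proposition 2** *Suppose that a selector $(A_i)$ of width $2s$ guards $ax\le\beta$ on $\Omega$. Then there are families $\Omega_i'\subseteq\Omega_i$ and a selector $(K_i)$ of width $s$ that guards $ax\le\beta$ on $\prod_i\Omega_i'$. Moreover, for every $i$,*

$$\mu(\Omega_i\setminus\Omega'_i)\le2^{-s}\qquad\text{and}\qquad\mu\{S\in\Omega_i':K_i(S)\ne\emptyset\}\le\tfrac14.$$

*Proof* Order $\Omega_i$ linearly so that $R\preceq S$ implies $a\,x_i(R)\ge a\,x_i(S)$. All subfamilies inherit this order.

*Construction.* Partition $\Omega_i$ into at most $(n+1)^{2s}$ *classes* according to the value of $A_i$. Let $X_i$ consist of the sets $S\in\Omega_i$ that have a kernel of size less than $t$ in their own class. Fix such a kernel $P(S)$. We have $A_i(S)\subseteq P(S)$. Indeed, a vertex of $A_i(S)\setminus P(S)$ would lie in every member of the class, which rules out thickness.

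Let $\Omega_i'$ consist of the sets $S\in X_i$ that have a kernel of size less than $s$ in $X_i$, and let $K_i(S)$ be a smallest one. By Lemma 1,

$$\mu(\Omega_i\setminus\Omega_i')\le2(n+1)^{2s}8^{-t}+2\cdot8^{-s}\le2^{-s}.$$

The second claimed bound is Lemma 1 with $j=1$.

Now suppose that $\mathbf S\in\prod_i\Omega_i'$ passes $(K_i)$ and that $a\,x(\mathbf S)>\beta$. We will find a tuple $\mathbf R\in\Omega$ that passes $(A_i)$ and has $R_j\preceq S_j$ for every $j$. Then $a\,x(\mathbf R)>\beta$, which is a contradiction.

*Candidates.* Write $K_j=K_j(S_j)$ and $B_j=\bigcup_{i\ne j}K_i$. The set $B_j$ is an obstacle with $B_j\perp S_j$. Hence

$$\mathcal F_j=\{R\in X_j:\ K_j\subseteq R,\ R\preceq S_j,\ R\perp B_j\}$$

is $K_j$-thick. Since $Lt=h$, we can choose $R_{j,1},\dots,R_{j,L}\in\mathcal F_j$ one after another so that the sets

$$P_{j,l}=P(R_{j,l})\setminus K_j\qquad(l=1,\dots,L)$$

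are pairwise disjoint. Put $A_{j,l}=A_j(R_{j,l})\setminus K_j$. Then $A_{j,l}\subseteq P_{j,l}$.

Choose $l_1,\dots,l_r\in\{1,\dots,L\}$ independently and uniformly. A graph on $\nu$ vertices without 4-cycles has at most $\nu^{3/2}$ edges (Reiman 1958). So the probability that $P_{i,l_i}$ and $P_{j,l_j}$ are joined by an edge, for some $i\ne j$, is at most

$$r^2(2Lt)^{3/2}/L^2\le3\Lambda^{-1/2}.\tag{1}$$

*Exchanges.* Fix $j$. Let $C$ be the class of $R_{j,l_j}$, and let $P=P(R_{j,l_j})$. We process the indices $i\ne j$ in increasing order. We maintain a level $e$, an obstacle $B$ and a set $R$ with

$$R\in C_P^e,\qquad R\preceq S_j,\qquad R\perp B.$$

Initially, $e=r$, $B=B_j$ and $R=R_{j,l_j}$.

When $i$ is processed, the family $\mathcal F=C_P^{e-1}(R,B)$ is $P$-thick. Call $l$ *bad* if no $R'\in\mathcal F$ satisfies $(R'\setminus P)\perp A_{i,l}$. By Lemma 2, fewer than $g$ indices are bad. The family $\mathcal F$ depends only on $l_j$ and on the indices $l_{i'}$ already processed. Hence $l_i$ is bad with conditional probability at most $g/L$.

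If $l_i$ is not bad and $A_{i,l_i}\perp P$, replace $R$ by the first $R'\in\mathcal F$ with $R'\perp A_{i,l_i}$. Then add $A_{i,l_i}$ to $B$ and decrease $e$ by one. Otherwise, stop. Throughout, $e\ge1$ and $|B|\le3rs\le b$.

We have $P\subseteq K_j\cup P_{j,l_j}$. Also $A_{i,l_i}\perp K_j$, because $A_{i,l_i}\subseteq R_{i,l_i}\in\mathcal F_i$. So the condition $A_{i,l_i}\perp P$ can fail only in the event bounded in (1). The probability that the process stops for some $j$ is therefore at most $3\Lambda^{-1/2}+r^2g/L<1$.

Fix indices for which no process stops, and let $R_j$ be the final set in part $j$. It lies in the class of $R_{j,l_j}$, so $A_j(R_j)\subseteq K_j\cup A_{j,l_j}$. By construction, $R_j\perp(K_i\cup A_{i,l_i})$ for all $i\ne j$. Hence $\mathbf R$ passes $(A_i)$, as required. □

## 4 The lower bound

We return to an arbitrary instance of the DCKP. Recall that $\Lambda\ge\max\{\Lambda_0,\ln n\}$.

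**Theorem 1** *Consider an instance with $m\le\Lambda$ capacity constraints. Let $z\in\mathbb R_+^V$ satisfy these constraints, with $pz>0$. Suppose that every item $v$ with $z_v>0$ satisfies:*

1. *$z_v\le\Lambda^{-100}$, $\ p_v\le\Lambda^{-100}pz$, and $w^q_v\le\Lambda^{-100}c_q$ for all $q$;*
2. *$z(N(v))\le\Lambda$;*
3. *$\sum z_{u_1}z_{u_2}z_{u_3}\le\Lambda^{-310}$, the sum being over all 4-cycles $(v,u_1,u_2,u_3)$ of $G$.*

*Let $k\cdot\max_vz_v\le\Lambda^2$. Then every $k$-local tree that certifies a bound $U\le(1-5/\Lambda)pz$ has size at least $2^\Lambda$.*

*Proof* Scale the data so that $pz=1$ and all $c_q=1$. Condition 1 gives $n\ge\Lambda^{200}$, so Proposition 1 applies.

Suppose that a smaller tree exists. Let $\Sigma$ consist of its knapsack cuts, its local cuts, and the inequality

$$px\ge1-5/\Lambda+3/\Lambda^2.\tag{2}$$

Below each leaf, append $0\ge1$, which is implied by $px\le U$ and (2). We regard (2) as given at the root. Proposition 1 then yields a refutation of $\Sigma$ in which the members of $\Sigma$ and the derived lines number at most $2^{8\Lambda^2}$.

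*Sampling a subgraph.* Put each item $v$ in a set $Y$ independently with probability $(1-2/\Lambda)z_v/\theta$. Assign each member of $Y$ to one of $r$ parts, uniformly at random. Delete all vertices that lie on a 4-cycle of $G[Y]$. Call the remaining graph $G'$, its vertex set $V'$, and its parts $V_1,\dots,V_r$.

The variables $\theta p(Y)$ and $\theta w^q(Y)$ have variance at most $\theta^2$. The first has mean $1-2/\Lambda$, and the others have mean at most $1-2/\Lambda$. By Condition 3, the mean of $\theta p(Y\setminus V')$ is at most $\theta^{-3}\Lambda^{-310}=\Lambda^{-10}$. By the inequalities of Chebyshev and Markov, with probability at least $3/4$,

$$1-3/\Lambda\le\theta p(V')\le1\qquad\text{and}\qquad\theta w^q(V')\le1-1/\Lambda\ \text{ for all }q.\tag{3}$$

By Condition 2, an item with $z_v>0$ has on average at most $\Lambda/(r\theta)=\Lambda^{96}$ sampled neighbors in each part. The support of a local cut contains on average at most $\Lambda^2/\theta$ sampled items. Apply Chernoff's bound, and take a union bound over the items, the parts and the fewer than $2^\Lambda$ local cuts. With probability at least $3/4$, none of these counts exceeds twice the stated bound.

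Fix an outcome with all these properties. It satisfies (H1) and (H2).

*Test points.* For $S\subseteq V_i$, let $I(S)$ be the set of isolated vertices of $G[S]$, and let $x_i(S)$ be its incidence vector. Let $\Omega_i$ consist of the sets $S$ that satisfy, for all $q$,

$$w^q(S)\le\theta w^q(V_i)+\frac1{r\Lambda},\qquad p(S)\ge\theta p(V_i)-\frac1{r\Lambda},\qquad p(S\setminus I(S))\le\frac{\theta p(V_i)}\Lambda.$$

Under $\mu$, the variables $w^q(S)$ and $p(S)$ have variance at most $\theta$, by Condition 1 and (3). Each condition of the first two kinds thus fails with probability at most $\theta(r\Lambda)^2=\Lambda^{-88}$. By (H2), the mean of $p(S\setminus I(S))$ is at most $2\Lambda^{-4}\theta p(V_i)$. So the third condition fails with probability at most $2\Lambda^{-3}$. Hence $\mu(\Omega_i)\ge3/4$.

For every $\mathbf S\in\prod_i\Omega_i$, the point $x(\mathbf S)$ is a 0–1 vector. By (3), it satisfies the capacity constraints, and

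$$p\,x(\mathbf S)\ge(1-1/\Lambda)(1-3/\Lambda)-1/\Lambda.$$

So it also satisfies (2). Its only possible conflicts join different parts.

*Guarding the refutation.* We go through the members of $\Sigma$, and then through the derived lines in order. For each inequality, we remove measure at most $2^{-s}$ from each $\Omega_i$ and find a selector of width $s$ that guards it. A selector continues to guard its inequality when the families shrink later.

- Inequality (2) and the knapsack cuts are guarded by the empty selector.
- Consider a local cut with support $W$. Remove the sets $S$ with $|S\cap W|>s$. Since $|W\cap V'|\le2\Lambda^2/\theta$, these have measure at most $(6\Lambda^2/s)^s\le2^{-s}$. Select $S\cap W$. For a passing tuple, the restriction of $x(\mathbf S)$ to $W$ has no conflict and respects the capacities. It is thus a feasible solution, so $x(\mathbf S)$ satisfies the cut.
- A derived line is guarded by the union of the selectors of its premises. This union has width at most $2s$, and we apply Proposition 2.

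At the end, each family has measure at least $3/4-2^{8\Lambda^2}2^{-\Lambda^3}>1/2$. The selector of the last line comes from Proposition 2, so it is nonempty on measure at most $1/4$. Hence each family contains a set on which this selector is empty. The tuple of these sets passes the selector, and its point must satisfy the last line. But that line has no 0–1 solution, a contradiction. □

Condition 3 cannot be dropped. On a disjoint union of large cliques of size $d+1$, the vector $z=(\Lambda/d)\mathbf1$ satisfies Condition 2, while the clique inequalities give a bound almost $\Lambda$ times smaller.

## 5 Consequences

### 5.1 Short proofs force dense clusters

Every graph of average degree $d$ satisfies Turán's bound $\alpha(G)\ge n/(d+1)$. Call a vertex $v$ *clustered* if at least $d/\Lambda^{314}$ other vertices each share at least $d/\Lambda^{314}$ neighbors with $v$.

**Theorem 2** *Let $G$ be any graph with average degree $d$, where $\Lambda^{314}\le d\le n/\Lambda^{314}$. Take unit profits, unit weights and capacity $n$. If a $(\Lambda d)$-local tree of size less than $2^\Lambda$ certifies the bound $\Lambda n/(10d)$, then at least $n/4$ vertices are clustered.*

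*Proof* Suppose that fewer vertices are clustered. At least $n/2$ vertices have degree at most $2d$. So there is a set $W$ of at least $n/4$ unclustered vertices of degree at most $2d$. Put $z_v=\Lambda/(2d)$ on $W$, and $z_v=0$ elsewhere. Then $pz\ge\Lambda n/(8d)$, and Conditions 1 and 2 hold.

Fix $v\in W$. For $u\ne v$, let $\gamma(u)$ be the number of common neighbors of $u$ and $v$ in $W$. We have $\gamma(u)\le2d$ and $\sum_u\gamma(u)\le4d^2$. Fewer than $d/\Lambda^{314}$ vertices have $\gamma(u)\ge d/\Lambda^{314}$. Hence the number of 4-cycles of $G[W]$ that start at $v$ is at most

$$\sum_u\gamma(u)^2\le8d^3/\Lambda^{314}.$$

This gives Condition 3, and Theorem 1 contradicts the existence of the tree. □

### 5.2 Every strong expander is a hard conflict graph

An *$(n,d,\lambda)$-graph* is a $d$-regular graph on $n$ vertices whose eigenvalues, other than the first, have absolute value at most $\lambda$. Necessarily $\lambda\ge1$ when $d\ge1$. The expander mixing lemma (Alon and Chung 1988) states that, for all vertex sets $A$ and $W$,

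$$\bigl|e(A,W)-d|A||W|/n\bigr|\le\lambda\sqrt{|A||W|}.$$

The *bipartite double cover* of $G$ has vertex set $V\times\{1,2\}$, with $(u,1)$ adjacent to $(v,2)$ whenever $uv\in E$.

**Theorem 3** *Let $G$ be any $(n,d,\lambda)$-graph with $\min\{d/\lambda,\,n/d\}\ge\Lambda^{314}$, where $\Lambda\ge\ln^3n$. In each of the following cases, there are 0–1 profits and 0–1 weights, and a capacity, for which every $(d/\lambda)$-local tree certifying the stated bound has size at least $2^\Lambda$.*

1. *The conflict graph is $G$, there is one capacity constraint, and the bound is $\dfrac{\Lambda}{100\ln^2n}\,\mathrm{OPT}$.*
2. *The conflict graph is the bipartite double cover of $G$, there is one cardinality constraint on each side, and the bound is $\Bigl(2-\dfrac{170\ln^2n}{\Lambda}\Bigr)\mathrm{OPT}$.*

*Proof* Let $Y$ contain each vertex independently with probability $\rho=1/\lambda$, and put $\sigma=10(n/d)\ln^2n$. We first show that, with probability tending to one,

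$$\min\{|A|,|B|\}\le\sigma\quad\text{whenever }A,B\subseteq Y\text{ and no edge joins }A\text{ to }B.\tag{4}$$

This follows the counting method of Alon and Rödl (2005), applied to a random subset as in Mubayi and Verstraëte (2024).

Given $A$ and $B$, start with $W=V$. While $|W|>2\lambda n/d$ and some vertex of $A$ has at least $d|W|/(2n)$ neighbors in $W$, record that vertex and remove its neighbors from $W$. At most $f=\lceil2(n/d)\ln n\rceil$ vertices are recorded, and $B\subseteq W$ throughout.

At the end, either $|W|\le2\lambda n/d$, or $A$ lies in the set of vertices with fewer than $d|W|/(2n)$ neighbors in $W$. In the second case, the mixing lemma shows that this set has at most $2\lambda n/d$ vertices. Thus $A$ or $B$ lies in a set of size at most $2\lambda n/d$ that is determined by the recorded vertices.

There are at most $(n+1)^f\le2^{\sigma/2}$ such sets. Each contains on average at most $2n/d$ vertices of $Y$, and so contains more than $\sigma$ of them with probability at most $2^{-\sigma}$. This proves (4).

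By Chernoff's bound, with probability tending to one, $|Y|\ge\rho n/2$ and $G[Y]$ has maximum degree at most $2\rho d$. The number of closed walks of length four in $G$ is at most $d^4+\lambda^2nd\le2nd^3\Lambda^{-314}$. So, with probability at least $1/2$, the graph $G[Y]$ has at most $4\rho^4nd^3\Lambda^{-314}$ ordered 4-cycles. Fix $Y$ with all these properties.

At least $\rho n/4$ vertices of $Y$ start at most $16(\rho d)^3\Lambda^{-314}$ of these cycles. Put $z_v=\Lambda/(2\rho d)$ on these vertices, and $z_v=0$ elsewhere. Let $c=z(V)$, so that $c\ge\Lambda n/(8d)$.

For part 1, give profit 1 to the items of $Y$ and profit 0 to the others. Take unit weights and capacity $c$. The hypotheses of Theorem 1 hold. By (4), $\mathrm{OPT}\le\sigma$. The stated bound is therefore at most $\Lambda n/(10d)\le(1-5/\Lambda)c$.

For part 2, copy the profits and the vector $z$ to both sides, and allow at most $c$ items on each side. The 4-cycles of the double cover project to 4-cycles of $G$. So Theorem 1 applies again, now with $pz=2c$. By (4),

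$$\mathrm{OPT}\le c+\sigma\le(1+80\ln^2n/\Lambda)\,c.$$

The stated bound is thus at most $(1-5/\Lambda)\,2c$. □

The theorem applies, with $\Lambda=n^{\Omega(1)}$, to the nonbipartite Ramanujan graphs of Lubotzky et al. (1988) with $n^{\Omega(1)}\le d\le\sqrt n$.

In part 2, the stable set polytope is described by the edge inequalities and the bounds, and the knapsack polytope by two cardinality constraints and the bounds. Adding those two constraints already certifies $2\lfloor c\rfloor\le2\,\mathrm{OPT}$. So both ingredients are trivial, yet fewer than $2^\Lambda$ steps cannot improve this ratio by more than $o(1)$.

### 5.3 Arbitrary items and small codegrees

**Corollary 1** *Let $G$ have maximum degree at most $d$, where $d\ge\Lambda^{313}$, and suppose that any two vertices have at most $d/\Lambda^{313}$ common neighbors. Let $z$ be any point with $wz\le c$, $0\le z\le(\Lambda/d)\mathbf1$ and $pz>0$. Suppose that $p_v\le\Lambda^{-100}pz$ and $w_v\le\Lambda^{-100}c$ for all $v$. Then every $(\Lambda d)$-local tree certifying $(1-5/\Lambda)pz$ has size at least $2^\Lambda$.*

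*Proof* At most $d^3/\Lambda^{313}$ ordered 4-cycles start at a given vertex, so Theorem 1 applies. □

Consider, for example, instances of the kind tested by Ben Salem et al. (2018). Weights and profits are integers between 1 and 110, and the capacity is a fixed fraction of the total weight. Let the conflicts be independent, with density $\eta=n^{-\gamma}$ for a fixed $0<\gamma<1$.

With probability tending to one, degrees are at most $d=2\eta n$, codegrees are at most $\max\{6\eta^2n,\,10\ln n\}$, and $\alpha(G)\le3\ln n/\eta$. Take $\Lambda=\lfloor n^{\min\{\gamma,1-\gamma\}/400}\rfloor$ and $z=(\Lambda/d)\mathbf1$. Corollary 1 shows that certifying the optimum within a factor $\Lambda/(700\ln n)$ needs size $2^\Lambda$, even with perfect separation.

For $\gamma\le1/2$, enumerating the stable sets gives an exact proof of size $n^{O(\ln n/\eta)}=2^{\Lambda^{O(1)}}$. So the bound of Theorem 1 is tight up to a fixed power in the exponent.

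## 6 Concluding remarks

We have shown that Branch-and-Cut cannot quickly cut off a spread fractional knapsack solution that meets few 4-cycles, whatever the graph and whatever the choice of split disjunctions and permitted cuts. Near Turán's bound, and in the stated range of degrees, short proofs require dense clusters of conflicts.

The results are asymptotic. The exponents were not optimized, and they say nothing numerical about instances with a thousand items. Graphs of constant degree or constant density are not covered, nor are semidefinite cuts of large support.

Two questions remain open here. The first is whether Condition 2 of Theorem 1 can be removed for graphs without 4-cycles. The second is whether the ratio 2 in Theorem 3 can be obtained on bipartite expanders with a single capacity constraint.
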